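# Finding a Second Mode of a Gaussian Kernel Density Estimate Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Keywords:** kernel density estimation, mode finding, Gaussian mixtures, computational complexity

## Abstract

The modes of a Gaussian kernel density estimate (KDE) define the clusters of mean shift and the statistic of Silverman's multimodality test. Finding all of them is a long-standing algorithmic problem, and NP-hardness of mode finding has been known only for the discontinuous box kernel. We prove that it is NP-hard to decide whether an unweighted Gaussian KDE has more than one mode. Our reduction maps a graph to a dataset whose number of modes is exactly one plus the number of large cuts. It follows that counting modes is #P-hard and that computing the critical bandwidth is NP-hard. We also show that $n$ points can generate $2^{\sqrt n}$ modes, where the best lower bound known to us was about $n^{1.26}$. Finally, we prove that locating the highest mode, even to within a fifth of the diameter of the data, is PosSLP-hard.

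## 1 Introduction

Density-based clustering identifies clusters with the modes, or local maximizers, of a density estimate. The standard choice is a Gaussian KDE combined with the mean shift iteration (Fukunaga and Hostetler, 1975; Cheng, 1995). Modes are also used in inference: Silverman (1981) tests for multimodality through the bandwidth at which the KDE becomes unimodal. Both uses require knowing which modes a given KDE has.

Carreira-Perpiñán (2000) posed the problem of finding all modes of a Gaussian mixture and proposed hill climbing from every component mean. This yields at most $n$ modes for $n$ components, which is the true maximum on the line. In higher dimensions there can be more, even with equal isotropic components (Carreira-Perpiñán and Williams, 2003). Edelsbrunner et al. (2013) analyzed the extra mode at the center of a regular simplex and obtained about $n^{1.26}$ modes from products of such configurations. Améndola et al. (2020) gave much larger lower bounds, but their components have different covariance matrices, so the examples are not KDEs. To our knowledge, it has remained open whether all modes of a Gaussian KDE can be found in polynomial time, and whether their number is polynomially bounded.

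A second line of work concerns the highest mode. Its height can be approximated to any constant relative accuracy in quasi-polynomial time (Shenmaier, 2019; Lee et al., 2021; Luo et al., 2023). Luo et al. (2023) proved NP-hardness for the box kernel and asked for hardness results for kernels used in practice, such as the Gaussian.

For general smooth functions, questions about local optima are known to be hard. Murty and Kabadi (1987) showed this for testing local optimality, and Ahmadi and Zhang (2022) showed it for the existence of a local minimizer of a quartic polynomial. These results do not transfer directly. A KDE has equal positive weights, and it always has a mode. Moreover, a reduction must control the whole landscape, since any isolated data point creates a mode of its own.

Our contributions are the following.

- We show that a Gaussian KDE on $n$ points can have $2^{\sqrt n}$ modes.
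- We prove that deciding whether a Gaussian KDE has a second mode is NP-hard. Unless P = NP, the modes therefore cannot be listed even in time polynomial in the input and output together. We also prove hardness of counting the modes and of computing the critical bandwidth.
- We prove that locating the highest mode is at least as hard as deciding the sign of an integer given by an arithmetic circuit. This is a partial answer to the question of Luo et al. (2023). We do not prove NP-hardness for the highest mode.

Section 2 fixes notation and explains the approach. Section 3 states the results, and Section 4 specifies the reduction. The proofs are in the Appendices.

## 2 Notation and Proposed Approach

For points $x_1,\dots,x_n\in\mathbb R^d$ and a bandwidth $h>0$, the unnormalized Gaussian KDE is
$$
\hat f_h(x)=\sum_{i=1}^n \exp\left(-\frac{\|x-x_i\|^2}{2h^2}\right).
$$

**Definition 2.1.** A *mode* is a local maximizer of $\hat f_h$. It is *nondegenerate* if the Hessian there is negative definite. The *critical bandwidth* is
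$$h_{\rm crit}=\sup\{h:\hat f_h\text{ has more than one mode}\}.$$

On the line the number of modes is monotone in $h$, and this is the critical bandwidth of Silverman (1981).

For a finite positive measure $\nu$, write $f_\nu(x)=\int e^{-\|x-\mu\|^2/2}d\nu(\mu)$. The *posterior at $x$* is the probability measure proportional to $e^{-\|x-\mu\|^2/2}d\nu(\mu)$. Its moments give
$$
\nabla\log f_\nu(x)=\mathrm E_x[\mu]-x,\qquad \nabla^2\log f_\nu(x)=\mathrm{Cov}_x[\mu]-I. \tag{1}
$$
In particular, every critical point lies in the convex hull of the support.

Constants in $O(\cdot)$, and constants named $c$, are positive and absolute. We write $O_2(\eta)$ for a function whose value, gradient and Hessian have norm $O(\eta)$ on the set under discussion. For a graph on $N$ vertices and $\sigma\in\{\pm1\}^N$, $\mathrm{cut}(\sigma)$ is the number of edges $ij$ with $\sigma_i\ne\sigma_j$.

The construction has three ingredients.

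1. *A cross-section.* Just below unit bandwidth, the KDE of the full cube $\{\pm1\}^N$ has $2^N$ modes close to the origin. They are determined by low-order moments, so $O(N^2)$ well-chosen vertices produce them too.
2. *A tube.* We extend these points to curves along one extra axis, increase the weight along the curves, and let the curves merge. The resulting slope removes every mode except one at the top.
3. *A collar.* At one place on the tube we add a light, slightly contracted copy of the cross-section. Its influence relative to the tube is greatest near the axis. We tune it to overcome the slope at the cross-sectional mode indexed by $\sigma$ exactly when $\mathrm{cut}(\sigma)$ is large.

## 3 Theoretical Results

### 3.1 Number of Modes

**Theorem 3.1 (Many modes).** *For every $N=4^j\ge16$ there are $n=N^2$ points of $\{\pm1\}^N$ whose KDE has at least $2^{\sqrt n}$ nondegenerate modes, for all $h<1$ sufficiently close to $1$.*

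For example, 256 points in $\mathbb R^{16}$ can generate 65,536 modes. Hill climbing from the data points then finds only a small fraction of the modes.

### 3.2 Deciding Multimodality

Our main theorem determines the exact number of modes of the constructed KDE.

**Theorem 3.2 (Modes count cuts).** *There are a constant $N_0$ and a deterministic polynomial-time algorithm with the following property. The input is a simple graph with $N\ge N_0$ vertices and $m$ edges, and an integer $1\le K\le m$. The output is a set of $n$ distinct points of $\mathbb Q^{N+1}$ with $O(\log N)$ bits per coordinate. Let*
$$Z=\#\{\sigma\in\{\pm1\}^N:\mathrm{cut}(\sigma)\ge K\}.$$

*(i) For $1\le h\le1+1/n$, the KDE $\hat f_h$ has exactly $1+Z$ modes, all nondegenerate.*

*(ii) If $Z=0$, then $\hat f_h$ has exactly one mode for every $h\ge1$.*

**Corollary 3.1.** *The following hold for unweighted Gaussian KDEs when the dimension is part of the input.*

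*(a) Deciding whether $\hat f_1$ has more than one mode is NP-hard. For some $c>0$, it is NP-hard even to distinguish one mode from at least $2^{n^c}$ modes.*

*(b) Counting the modes is #P-hard.*

*(c) Unless P = NP, no algorithm lists one approximate location per mode in time polynomial in the input size and the number of modes.*

*(d) Approximating $h_{\rm crit}$ to within $1/(3n)$ is NP-hard.*

The additional modes in our construction have exponentially small height. This is forced whenever a mode has many nearly flat directions. Indeed, let $q_i=e^{-\|x-x_i\|^2/2}/\hat f_1(x)$. At a critical point,
$$
\operatorname{tr}\mathrm{Cov}_x[\mu]=\sum_iq_i\|x_i-x\|^2=2\sum_i q_i\log\frac1{q_i\hat f_1(x)}\le2\log\frac n{\hat f_1(x)}.
$$
By (1), if $\nabla^2\log\hat f_1(x)$ has $N$ eigenvalues above $-1/2$, then $\hat f_1(x)\le ne^{-N/4}$.

### 3.3 Locating the Highest Mode

In the problem PosSLP, an integer is computed from $1$ by a given sequence of additions, subtractions and multiplications, and one asks whether it is positive. Allender et al. (2009) showed that it captures polynomial time with exact real arithmetic, and that the sum-of-square-roots problem reduces to it.

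**Theorem 3.3 (Highest mode).** *PosSLP reduces in polynomial time to the following task: given distinct rational points with diameter $\Delta$, output a point within distance $\Delta/5$ of a global maximizer of $\hat f_1$.*

Bürgisser and Jindal (2024) showed that, under their constructive univariate radical conjecture, PosSLP is not in BPP unless NP is contained in BPP. The same conditional conclusion therefore holds for locating the highest mode. This is consistent with the known approximation algorithms, which guarantee a nearly maximal height but not a nearly correct location.

## 4 Algorithm

This section specifies the reduction in Theorem 3.2. We have not optimized the exponents. Put
$$
a=N^{-6},\qquad r^2=1+a^2/3,\qquad \theta=N^{-2},\qquad H=N^{300},\qquad\delta=H^{-7}.
$$
Points of $\mathbb R^{N+1}$ are written $(u,s)$ with $u\in\mathbb R^N$. Let $\mathcal C=[-2,2]^N$ and $\mathcal D_T=\mathcal C\times[-4T,4T]$.

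### 4.1 The Cross-Section

We use the limited-independence construction of Alon et al. (1986). Take distinct elements $\alpha_1,\dots,\alpha_N$ of a field $\mathbb F$ of characteristic two with $N\le|\mathbb F|<2N$. For independent uniform $b_0\in\mathbb F_2$ and $b_1,b_3\in\mathbb F$, set
$$
v_i=(-1)^{b_0+\mathrm{Tr}(b_1\alpha_i+b_3\alpha_i^3)} .
$$
The sample space has fewer than $8N^2$ elements, and $v$ and $-v$ have the same law.

Any five coordinates of $v$ are independent uniform signs. To see this, note that a linear dependence over $\mathbb F_2$ among at most five of the vectors $(1,\alpha_i,\alpha_i^3)$ would involve exactly four of them. If four distinct elements $\alpha_1,\dots,\alpha_4$ sum to zero, however, their cubes sum to $(\alpha_1+\alpha_2)(\alpha_1+\alpha_3)(\alpha_2+\alpha_3)\ne0$.

### 4.2 The Tube and the Collar

For $0\le R\le2$ and $T>0$, define a radius profile and a measure by
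$$
R(t)=R\min\{1,\max\{0,|t|/T-1\}\},\qquad
\nu_{R,T}=\int_{-4T}^{4T}e^{-t^2/(2T^2)}\,\mathrm E\big[\boldsymbol\delta_{(R(t)v,\,t)}\big]\,dt,
$$
where $\boldsymbol\delta$ denotes a unit point mass. We call $\nu_{R,T}$ a *tube*.

Let $\xi=\pm(e_i-e_j)/4$, with a uniform sign and a uniform edge $ij$, independent of $v$. Set
$$
y=(1-\theta)rv+\sqrt\theta\,\xi\in\mathcal C,\qquad \omega(y)=e^{(\|y\|^2-r^2N)/2}.
$$
Since $|\langle v,\xi\rangle|\le1/2$, we have $\log\omega(y)=O(1/N)$. Define the constants
$$
\kappa_T=\frac{3T}{T^2+1},\qquad c_T=\sqrt{\frac{2\pi T^2}{T^2+1}},\qquad \beta_T=\sqrt e\,\kappa_Tc_T\,e^{-9T^2/(2T^2+2)},
$$
$$
\log\rho_*=\theta a^2\left[-\Big(1-\frac\theta2\Big)N+\frac{K-1/2}{8m}\right].
$$
The measure that encodes the graph is
$$
\nu=\nu_{r,H}+\frac{\beta_H}{\rho_*}\,\mathrm E\big[\omega(y)\,\boldsymbol\delta_{(y,\,3H)}\big]. \tag{2}
$$
Its second term is the *collar*, whose mass is $\Theta(1/H)$.

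### 4.3 Discretization

Cut each of the $O(N^2)$ curves of the tube into arcs of $t$-length $\delta$. Each arc has diameter at most $2\delta$. Each arc and each collar atom has mass at least $c\delta/N^2$.

Replace a piece of mass $w$ by $w/\delta^3+O(1)$ rational points of $\mathcal D_H$ within distance $\delta$ of the piece. Choose all points distinct, on a grid of inverse-polynomial mesh. These points are the output. Only inverse-polynomial numerical accuracy is needed, and $n=\Theta(H/\delta^3)$, so the algorithm runs in polynomial time.

If each output point is given mass $\delta^3$, the resulting measure arises from $\nu$ by multiplying masses by $1+O(\delta)$ and moving them by $O(\delta)$.

## Conclusion

The problem of finding all modes of a Gaussian KDE has no efficient solution unless P = NP, because already the existence of a second mode is NP-hard to decide. The hardness holds for equally weighted points with short coordinates, and it extends to the critical bandwidth. The number of modes can be as large as $2^{\sqrt n}$.

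These are worst-case results in growing dimension, and the hard modes are low. We leave open whether locating the highest mode is NP-hard, whether the critical bandwidth is hard to approximate within a constant factor, and whether $2^{\Omega(n)}$ modes are possible.

## Appendix A: Proof of Theorem 3.1

Let $v\in\{\pm1\}^N$ have five-wise independent uniform coordinates. For $0<a\le1$ and $r^2=1+a^2/3$, define
$$
M(u)=\mathrm E\,e^{r\langle v,u\rangle},\qquad\psi(u)=\log M(u)-\frac{\|u\|^2}2,\qquad P(w)=\sum_{i=1}^N\Big(\frac{w_i^2}6-\frac{w_i^4}{12}\Big).
$$

**Lemma A.1.** *On $\|w\|\le3\sqrt N$ we have $a^{-4}\psi(aw)=P(w)+O_2(N^6a^2)$.*

**Proof.** The joint cumulants of $v$ up to order five are those of independent signs. The Taylor polynomial of $\log M$ of degree five is therefore $\sum_i(r^2u_i^2/2-r^4u_i^4/12)$.

At any point, a sixth derivative of $\log M$ in unit directions is a joint cumulant of variables bounded by $r\sqrt N$, so it is $O(N^3)$. The $j$th derivative of the Taylor remainder is thus $O(N^3\|u\|^{6-j})$ for $j=0,1,2$. Substitute $u=aw$ and use $r^2-1=a^2/3$ and $r^4=1+O(a^2)$. ∎

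For $N=4^j\ge16$, the Kerdock code has length $N$, has $N^2$ words, and has dual distance six. A uniform codeword thus has five-wise independent uniform coordinates (MacWilliams and Sloane, 1977, Chapters 5 and 15).

Take the codewords, written as signs, as the data, and let $h=1/r$. Then $\hat f_h(hu)$ is a constant multiple of $e^{\psi(u)}$. At every $\sigma\in\{\pm1\}^N$ we have $\nabla P(\sigma)=0$ and $\nabla^2P(\sigma)=-\frac23I$. Nondegenerate maxima persist under small $C^2$ perturbations, so Lemma A.1 gives $2^N$ nondegenerate modes for all sufficiently small $a$. ∎

## Appendix B: Modes of a Tube with a Collar

In Appendices B and C, $N$ exceeds a sufficiently large constant. We first record the effect of perturbing a measure.

**Lemma B.1.** *Let $\nu'$ arise from $\nu$ by multiplying masses by $1+O(\eta)$ and moving them by $O(\eta)$. Suppose that both supports lie in a set of diameter at most $\Delta$, where $\Delta\ge1$ and $\eta\Delta$ is sufficiently small. Then $\log f_{\nu'}=\log f_\nu+O_2(\eta\Delta^3)$ on this set.*

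**Proof.** Each contribution to $f_\nu(x)$, and hence each posterior weight, changes by a factor $1+O(\eta\Delta)$. The posterior mean changes by $O(\eta\Delta^2)$ and the covariance by $O(\eta\Delta^3)$. Apply (1). ∎

Now fix $T\ge N^{40}$ and $0<R\le2$. Let $B=f_{\nu_{R,T}}$, and let $A=f_{\nu_A}$ for a nonzero measure $\nu_A$ on $\mathcal C\times\{3T\}$. Put
$$
b(u)=\mathrm E\,e^{-\|u-Rv\|^2/2},\qquad\lambda(u)=\frac{A(u,3T)}{\beta_T\,b(u)},\qquad g(z)=e^{(1-z^2)/2}. \tag{3}
$$
The function $\lambda$ measures the strength of the collar relative to the slope of the tube.

**Lemma B.2.** *Suppose that $\lambda\le2$ on $\mathcal C$, and that $L=\log(A+B)+\mathrm{const}+O_2(T^{-3})$ on $\mathcal D_T$.*

*(i) In $\mathcal D_T\cap\{|s-3T|\ge3\}$, the function $L$ has exactly one critical point, and it is a nondegenerate local maximum.*

*(ii) We have $\lambda=O_2(N)$ on $\mathcal C$. For $u\in\mathcal C$ and $|z|\le3$,*
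$$
L(u,3T+z)=\mathrm{const}+\log b(u)+\kappa_T\big[\lambda(u)g(z)-z\big]+O_2(N^2/T^2). \tag{4}
$$

**Proof.** *Step 1: distant mass.* On $\mathcal D_T$ we have $B\ge ce^{-8N}$. The bound $\lambda(0)\le2$ shows that $\nu_A$ has mass at most $e^{2N}$. Mass at axial distance at least $T/2$ from $(u,s)$ therefore contributes at most $T^{O(1)}e^{2N-T^2/8}$ to $A+B$ and to its first two derivatives. It changes the logarithm by $O_2(e^{-T})$.

The same estimate allows us to extend the tube indefinitely, with its Gaussian weight and a constant radius, beyond this distance. For $|s-3T|\le T/2$ we obtain $\log B=\log B_0+O_2(e^{-T})$, where
$$
B_0(u,s)=c_T\,b(u)\,e^{-s^2/(2T^2+2)}.
$$
By (3),
$$
A(u,3T+z)=\kappa_T\lambda(u)g(z)\,B_0(u,3T). \tag{5}
$$

*Step 2: the slope.* Let $(u,s)\in\mathcal D_T$ with $s\ge T/2$. We claim that
$$
\partial_s\log B\le-\frac s{T^2}+O\Big(\frac N{T^2}\Big)\quad\text{if } s\ge\frac{5T}2\ \text{ or }\ \|\nabla_u\log B\|\le\frac1T. \tag{6}
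$$
In this step, expectations refer to the posterior of $(t,v)$ under the tube. Up to a term independent of $t$, its log-density is
$$
-\frac{t^2}{2T^2}-\frac{\|u-R(t)v\|^2}2-\frac{(s-t)^2}2 .
$$
The first two terms together have $t$-derivative $O(N/T)$, which is at most $1$ in absolute value. The marginal density $p$ of $t$ thus satisfies $p(t)=O(e^{|t-s|-(t-s)^2/2})$. Consequently $\mathrm E|t-s|=O(1)$ and $\Pr(|t-s|\ge T/2)\le e^{-T}$.

By (1) and integration by parts in $t$,
$$
\partial_s\log B=\mathrm E[t-s]=-\frac{\mathrm E t}{T^2}+\mathrm E\big[R'(t)\langle v,u-R(t)v\rangle\big]-p(4T)+p(-4T).
$$
The boundary terms have a nonpositive sum, since $s>0$ and the tube is symmetric in $t$. If $s\ge5T/2$, then $R'(t)=0$ except with probability $e^{-T}$, and (6) follows.

Suppose instead that $\|\nabla_u\log B\|\le1/T$. Since $\nabla_u\log B=\mathrm E[R(t)v]-u$, we have $\|u\|_\infty\le R(s)+O(1/T)$. Hence
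$$
\langle v,u-R(t)v\rangle\le N\big(\|u\|_\infty-R(t)\big)\le O(N/T)\,(1+|t-s|).
$$
For $t\ge0$ we have $0\le R'(t)\le2/T$, and the event $t<0$ has probability at most $e^{-T}$. This proves (6).

*Step 3: the region $|s|\le T/2$.* By Step 1,
$$
L=\mathrm{const}-\frac{\|u\|^2}2-\frac{s^2}{2(T^2+1)}+O_2(T^{-3}).
$$
Thus $\nabla^2L\preceq-I/(2T^2)$ on this convex region, and $\|\nabla L(0)\|=O(T^{-3})$. The outward derivative on the unit sphere is negative. The region therefore contains exactly one critical point, a nondegenerate maximum.

*Step 4: the region $|s|\ge T/2$, $s\le5T/2$.* The collar is distant, so at a critical point of $L$ we would have $\|\nabla\log B\|=O(T^{-3})$. Since $B$ is even in $s$, (6) would then give $|\partial_s\log B|\ge1/(3T)$, a contradiction.

*Step 5: the region $s\ge5T/2$, $|z|\ge3$, where $z=s-3T$.* Here $\partial_s\log A=-z$, and $\partial_s\log B\le-2/T$ by (6). If $z\ge3$, then $\partial_s\log(A+B)\le-2/T$.

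If $z\le-3$, then $B_0(u,s)\ge B_0(u,3T)$ and $|z|g(z)\le3e^{-4}$. By (5), $|z|A/B\le1/(2T)$. Hence $\partial_s\log(A+B)\le-1/T$. In both cases $\partial_sL<0$, which completes the proof of (i).

*Step 6: the slab $|z|\le3$.* Up to a constant, $\log\lambda$ is the difference of the log-Laplace transforms of two measures on $\mathcal C$. Its gradient is $O(\sqrt N)$ and its Hessian is $O(N)$. As $\lambda\le2$, we get $\lambda=O_2(N)$. By (5),
$$
\frac{(A+B_0)(u,3T+z)}{B_0(u,3T)}=e^{-\kappa_Tz-z^2/(2T^2+2)}+\kappa_T\lambda g=1+\kappa_T(\lambda g-z)+O_2(T^{-2}).
$$
Taking logarithms gives (4). ∎

## Appendix C: Proof of Theorem 3.2

We use the parameters of Section 4 and the functions $M,\psi,P$ of Appendix A. The error in Lemma A.1 is now $O_2(N^{-6})$. Put
$$\gamma=\frac{\theta a^2}{16N^2}=\frac{N^{-16}}{16}.$$

### The strength of the collar

Let $\lambda_1$ be the function $\lambda$ of (3) for the measure (2). The choice of $\omega$ gives
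$$
\lambda_1(u)=\frac{\rho(u)}{\rho_*},\qquad\rho(u)=\frac{M((1-\theta)u)\;\mathrm E\cosh(\sqrt\theta\langle\xi,u\rangle)}{M(u)}.
$$

**Lemma C.1.** *(i) For $u\in\mathcal C$ we have $\log\lambda_1(u)\le a^2/N$. If also $\|u\|\ge3a\sqrt N$, then $\log\lambda_1(u)\le-a^2/N$.*

*(ii) For $\sigma\in\{\pm1\}^N$ and $\|w-\sigma\|\le1$,*
$$
\log\lambda_1(aw)=\Gamma_\sigma+\theta a^2\,O\big(\sqrt N\|w-\sigma\|+N^{-10}\big),\qquad\Gamma_\sigma=\theta a^2\,\frac{\mathrm{cut}(\sigma)-K+1/2}{8m}.
$$
*Here $\Gamma_\sigma\ge2\gamma$ if $\mathrm{cut}(\sigma)\ge K$, and $\Gamma_\sigma\le-2\gamma$ otherwise.*

**Proof.** (i) Convexity gives $\log M((1-\theta)u)\le(1-\theta)\log M(u)$. By the symmetry of $v$ and Jensen's inequality for $t\mapsto\cosh\sqrt t$, we have $M(u)\ge\cosh\|u\|$.

On $\mathcal C$ we have $\langle\xi,u\rangle^2\le\min\{1,\|u\|^2/8\}$. Also $\log\cosh t\ge\min\{2,t^2/4\}$ for $t\ge0$, because $t^{-2}\log\cosh t$ decreases and $\log\cosh\sqrt8>2$. Therefore
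$$
\log\rho(u)\le-\theta\log\cosh\|u\|+\frac\theta2\min\Big\{1,\frac{\|u\|^2}8\Big\}\le-\frac{3\theta}4\log\cosh\|u\|.
$$
This is nonpositive, and it is at most $-3\theta a^2N$ when $\|u\|\ge3a\sqrt N$. Since $\log\rho_*\ge-\theta a^2N=-a^2/N$, part (i) follows.

(ii) Lemma A.1 gives $\|\nabla\psi\|=O(a^3N^{3/2})$ on the ball of radius $3a\sqrt N$. Thus, for $u=aw$,
$$
\log\frac{M((1-\theta)u)}{M(u)}=-\theta\Big(1-\frac\theta2\Big)a^2\|w\|^2+O(\theta a^4N^2),
$$
$$
\log\mathrm E\cosh(\sqrt\theta\langle\xi,u\rangle)=\frac{\theta a^2}{32m}\sum_{\text{edges }ij}(w_i-w_j)^2+O(\theta^2a^4N^2).
$$
At $w=\sigma$ the two main terms sum to $\log\rho_*+\Gamma_\sigma$. Their gradient in $w$ is $O(\theta a^2\sqrt N)$. Finally, $|\Gamma_\sigma|\ge\theta a^2/(16m)\ge2\gamma$ because $m\le N^2/2$. ∎

### Changing the bandwidth

Put $L_h(x)=\log\hat f_h(hx)$. This is the logarithm of the unit-bandwidth KDE of the data divided by $h$.

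Divide both the positions and the masses of $\nu$ by $h$, and let $T=H/h$. The result is the tube $\nu_{r/h,T}$ plus a collar at height $3T$. The function $\lambda$ of (3) becomes
$$
\lambda_h(u)=\frac{\beta_H}{h\beta_T}\cdot\frac{\mathrm E\big[\omega(y)^{1-h^{-2}}e^{\langle y,u/h\rangle}\big]}{\rho_*M(u/h)}.
$$

Assume for now that $1\le h\le H/N^{40}$, so that $T\ge N^{40}$. Then $\beta_H/(h\beta_T)=h^{-2}(1+O(T^{-2}))$. Using $\log\omega=O(1/N)$ and $1-h^{-2}\le2\log h$, we obtain
$$
\log\lambda_h(u)\le\log\lambda_1(u/h)-\log h+O(T^{-2}). \tag{7}
$$
In particular, $\lambda_h\le2$ on $\mathcal C$.

By Lemma B.1, discretization changes the log-density on $\mathcal D_T$ by a constant plus $O_2(\delta H^3)=O_2(T^{-3})$. All critical points of $L_h$ lie in $\mathcal D_T$, so Lemma B.2 applies to all of them. There is exactly one mode outside the slab $|z|\le3$, and it remains to count those inside.

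### Every mode in the slab gives a large cut

Let $(haw,\,3T+z)$ be a mode of $L_h$ with $|z|\le3$. Differentiating (4) in $z$ gives
$$
\lambda_h(haw)\,g'(z)=1+O(N^2/T). \tag{8}
$$
The function $g'(z)=-zg(z)$ has maximum $1$, attained only at $z=-1$. Thus (7) and (8) imply
$$
\log\lambda_1(aw)\ge\log h-O(N^{-38}). \tag{9}
$$
By Lemma C.1(i), $\|w\|<3\sqrt N$ and $\log h\le2a^2/N$. Hence $\tau:=(h^2-1)/a^2=O(1/N)$.

By Lemma A.1, as a function of $w$,
$$
\log b(haw)=\mathrm{const}+a^4\Big[P(w)-\frac\tau2\|w\|^2+O_2(N^{-6})\Big].
$$
The other terms of (4) have first and second $u$-derivatives of size $O(N/T)$, and $a^{-3}N/T\le N^{-21}$. The first- and second-order conditions for a mode therefore give
$$
\|\nabla P(w)\|=O(\tau\sqrt N+N^{-6}),\qquad\nabla^2P(w)=\mathrm{diag}\big(\tfrac13-w_i^2\big)\preceq O(1/N)\,I.
$$
The second condition forces $|w_i|\ge1/2$ for every $i$. With $\sigma_i=\operatorname{sign}w_i$, we have $|\partial_iP(w)|=|w_i||1-w_i^2|/3\ge|w_i-\sigma_i|/4$. Consequently
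$$
\|w-\sigma\|=O(\tau\sqrt N+N^{-6}). \tag{10}
$$

Suppose that $\mathrm{cut}(\sigma)<K$. Lemma C.1(ii) then gives
$$
\log\lambda_1(aw)\le-2\gamma+\theta a^2\,O(N\tau+N^{-5})\le-\gamma+O\Big(\frac{\log h}N\Big),
$$
which contradicts (9). Hence $\mathrm{cut}(\sigma)\ge K$. This proves part (ii) of the theorem for $h\le H/N^{40}$.

### Every large cut gives exactly one mode

Let $h=1$ and $\mathrm{cut}(\sigma)\ge K$. Define
$$
U_\sigma=\{aw:\|w-\sigma\|\le N^{-3}\},\qquad J=[-1+\gamma,\,-1/2].
$$
The sets $U_\sigma$ are disjoint. By Lemma C.1, $\gamma\le\log\lambda_1\le a^2/N$ on $U_\sigma$.

*Localization.* By (10) with $\tau=0$, a mode in the slab with sign vector $\sigma$ has $u\in U_\sigma$. Equation (8) forces $|z+1|\le1/2$.

Since $g'(z)=1-O((z+1)^2)$, we have $\lambda_1g'(z)\ge1+\gamma/2$ whenever $|z+1|\le\gamma$. So (8) excludes this interval. On $[-3/2,-1-\gamma]$ we have $g''(z)=(z^2-1)g(z)\ge c\gamma$, so $\partial_z^2L_1>0$ by (4). The mode must therefore have $z\in J$.

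*Uniqueness.* On the convex set $U_\sigma\times J$, equation (4) and Lemma A.1 give
$$
\nabla_u^2L_1\preceq-\frac{a^2}2I,\qquad\partial_z^2L_1\le-\frac{c\gamma}H,\qquad\|\nabla_u\partial_zL_1\|=O\Big(\frac NH\Big).
$$
Since $N^2/H^2=o(a^2\gamma/H)$, the Hessian is negative definite. The set contains at most one critical point.

*Existence.* When $\|w-\sigma\|=N^{-3}$, we have $\langle\nabla P(w),w-\sigma\rangle\le-N^{-6}/2$. The errors in $a^{-3}\langle\nabla_uL_1,w-\sigma\rangle$ are $O(N^{-9})$. Thus $L_1$ decreases outward on $\partial U_\sigma\times J$.

At $z=-1+\gamma$ we have $\lambda_1g'-1\ge\gamma/2$, so $\partial_zL_1>0$. At $z=-1/2$ we have $g'(z)=e^{3/8}/2<3/4$, so $\partial_zL_1<0$. The maximum of $L_1$ over $U_\sigma\times J$ is therefore interior, and it is a nondegenerate mode.

This gives exactly $1+Z$ modes at $h=1$. For $1\le h\le1+1/n$, dividing the data by $h$ keeps them in $\mathcal D_H$ and moves them by $O(H/n)=O(\delta)$. The scaled data are thus another discretization of $\nu$, and the same argument applies. Part (i) follows.

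### Large bandwidths

Finally, let $h\ge H/N^{40}=N^{260}$, so that $T=H/h\le N^{40}$. The scaled data lie in the convex set $\mathcal D_H/h$, whose diameter is at most $N^{41}$. On this set we compare $L_h$ with the log-density of $\nu_{0,T}$, which is supported on the axis.

The posterior of $\nu_{0,T}$ is a Gaussian of variance $T^2/(T^2+1)$ restricted to an interval. Such a restriction does not increase the variance. By (1), the Hessian of the log-density is at most $-I/(T^2+1)\preceq-N^{-80}I/2$.

Three changes lead from this measure to the scaled data.

1. Passing to $\nu_{r/h,T}$ moves mass by at most $N^{-259}$. By Lemma B.1, the Hessian changes by $O(N^{-136})$.
2. The collar has mass $O(1/(Hh))$, while the tube's density is at least $c\min\{1,T\}\ge c/h$. The collar's posterior probability is thus $O(1/H)$, and by (1) it changes the Hessian by $O(N^{82}/H)$.
3. Discretization changes the Hessian by $O(H^{-4})$.

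Hence $L_h$ is strictly concave on $\mathcal D_H/h$, and it has exactly one mode. ∎

## Appendix D: Proof of Corollary 3.1

Deciding whether $Z>0$ is the NP-complete simple MAX-CUT problem (Garey et al., 1976). Add isolated vertices until $N\ge N_0$ and at least half of the vertices are isolated. Then either $Z=0$ or $Z\ge2^{N/2}$. Since $n=N^{O(1)}$, Theorem 3.2(i) gives (a).

Counting maximum cuts is #P-hard (Jerrum and Sinclair, 1993), and their number is determined by the values of $Z$ for $K=1,\dots,m$. This gives (b).

For (c), run the listing algorithm for the time allowed on an instance with one mode. It halts with a single location exactly when $Z=0$.

For (d), Theorem 3.2 gives $h_{\rm crit}\le1$ when $Z=0$, and $h_{\rm crit}\ge1+1/n$ otherwise. ∎

## Appendix E: Proof of Theorem 3.3

Etessami and Yannakakis (2010) used PosSLP to separate approximation of a solution's location from approximate satisfaction of its defining conditions. Simulating arithmetic by smooth constraints at a very small scale appears in Miltzow and Schmiermann (2021). We use both ideas. The notation in this appendix is independent of Appendices A–D.

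### A quadratic iteration

Replace the output $V$ of the program by $2V-1$, so that it is nonzero and is positive exactly when $V$ is. After inserting copies, we may assume that the program computes $V_0=V_1=1,V_2,\dots,V_m$, with $m\ge2$ and output $V_m$. Each step is $V_j=V_aV_b$ or $V_j=V_a\pm V_b$ with distinct $a,b<j$, and $a,b\ge1$ in the additive case. All values satisfy $|V_j|\le W:=2^{2^m}$.

Define a quadratic map $Q$ on $\mathbb R^{m+1}$ by $Q_0(z)=Q_1(z)=z_0z_1$ and, according to step $j$,
$$
Q_j(z)=z_az_b\qquad\text{or}\qquad Q_j(z)=z_0z_a\pm z_0z_b .
$$
Put $l_0=2m+3$ and $\ell=l_0+m$. We use layers of variables $z^{(0)},\dots,z^{(\ell)}\in\mathbb R^{m+1}$, some dummy variables, and one further variable $t$.

### The dataset

The data are a union of blocks. A block is specified by three distinct variables $p,q,r$ other than $t$. It consists of eight points of the form
$$
\delta(\epsilon_1e_p+\epsilon_2e_q+\epsilon_3e_r)+\epsilon_0R\,e_t,\qquad\epsilon_i=\pm1,
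$$
selected by one condition on the signs. There are four kinds of block.

- *Gate.* For each $l<\ell$ and each monomial $\chi z_az_b$ of $Q_j$, with $\chi=\pm1$, use $(z_j^{(l+1)},z_a^{(l)},z_b^{(l)})$ and $\epsilon_1\epsilon_2\epsilon_3=\chi$.
- *Seed.* For each $j$, use $z_j^{(0)}$, two new dummies, and $\epsilon_1=1$.
- *Output.* Use $(z_m^{(\ell)},z_0^{(\ell)},z_1^{(\ell)})$ and $\epsilon_0\epsilon_1\epsilon_2\epsilon_3=1$.
- *Padding.* Use a layer variable, two new dummies, and $\epsilon_1\epsilon_2\epsilon_3=1$. Add such blocks until every layer variable occurs in the same number $D=O(m)$ of blocks.

Let $n$ be the number of points. Set $R=n$ and $\delta=1/(C_0D)$ for a large constant $C_0$. The points are distinct and have equal norms.

Write a location as $(\zeta,t)$ and put $z=\delta\zeta$. Then
$$
\hat f_1(\zeta,t)=\mathrm{const}\cdot e^{-(\|\zeta\|^2+t^2)/2}\cosh(Rt)\,S(z,t),
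$$
where $S\ge1$ is a sum over blocks. A seed contributes $e^{z_p}\cosh z_q\cosh z_r$. Any other block contributes
$$
\cosh z_p\cosh z_q\cosh z_r+\chi\sinh z_p\sinh z_q\sinh z_r, \tag{11}
$$
with $\chi=1$ for padding and $\chi=\tanh(Rt)$ for the output.

### The stationarity equations

Fix a global maximizer. It lies in the convex hull of the data, so $\|z\|_\infty\le\delta^2$. Stationarity in $\zeta$ reads
$$z=\eta\nabla_zS,\qquad 0<\eta=\delta^2/S\le\delta^2.$$
For the two dummies of a block, these equations bound the larger absolute value by $O(\eta)$ times itself. All dummies therefore vanish.

Let $s_l=\|z^{(l)}\|_\infty$. The $z_p$-derivative of (11) is
$$
z_p+\chi z_qz_r+O\big((|z_p|+|z_qz_r|)\max\{z_p^2,z_q^2,z_r^2\}\big). \tag{12}
$$
A variable $p$ of layer $l+1$ is the first variable of at most two gates. In each of its other blocks, either $q,r$ are dummies, or one of them is in layer $l+1$ and the other is in layer $l+1$ or $l+2$.

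It follows that $s_{l+1}=\eta\,O(Ds_{l+1}+s_l^2)$. Since $\eta D$ is small, $s_{l+1}=O(\eta s_l^2)$. In particular,
$$
s_{l+1}\le s_l^2,\qquad Ds_{l+1}=O(s_l^2),\qquad s_l\le\delta^{2^{l+1}}.
$$
Inserting these bounds into (12) gives $z^{(l+1)}=\eta[Dz^{(l+1)}+Q(z^{(l)})+O(s_l^4)]$, with coordinatewise errors. Thus
$$
z^{(l+1)}=\beta\big[Q(z^{(l)})+O(s_l^4)\big],\qquad\beta=\frac\eta{1-\eta D}>0. \tag{13}
$$
For layer $0$, the seeds give $z_j^{(0)}=\eta(1+O(D\delta^2))$.

### The maximizer runs the program

Let $p_l=\min\{z_0^{(l)},z_1^{(l)}\}$ and $G_l=8^{2^l}/4$. We show by induction that $p_l>0$ and $s_l\le G_lp_l$. This holds for $l=0$. If it holds for $l$, then (13) and the smallness of $G_ls_l$ give $p_{l+1}\ge\frac34\beta p_l^2$ and $s_{l+1}\le3\beta s_l^2$. Their ratio is at most $4G_l^2=G_{l+1}$.

Normalize by setting $y^{(l)}=z^{(l)}/z_0^{(l)}$, so that $y_0^{(l)}=1$. Equation (13) yields
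$$
y_j^{(l+1)}=\frac{Q_j(y^{(l)})}{y_1^{(l)}}+\varepsilon_{j,l},\qquad|\varepsilon_{j,l}|=O(G_l^4s_l^2)\le2^{-2^l},
$$
for sufficiently large $C_0$.

For $j=1$ the quotient equals $1$. For $j\ge2$ it involves only coordinates of index less than $j$, and it equals $V_j$ at their true values. Within sup-norm distance $1/2$ of those values it is $16W^2$-Lipschitz.

Put $\Lambda=2^{2^{m+2}}\ge17W^2$, and note that $\Lambda^m2^{-2^{l_0}}<1/2$. Induction on $j$ gives
$$
|y_j^{(l)}-V_j|\le\Lambda^j2^{-2^{l_0}}<\tfrac12\qquad(1\le j\le m,\ \ l_0+j\le l\le\ell).
$$
Hence $z_m^{(\ell)}z_0^{(\ell)}z_1^{(\ell)}$ has the sign of $V_m$.

### Reading the answer

Only the output block is asymmetric in $t$. The inequality $\hat f_1(\zeta,t)\ge\hat f_1(\zeta,-t)$ therefore gives $tV_m\ge0$.

If $|t|\le R/2$, then $\hat f_1\le ne^{-R^2/8}<1$, whereas $\hat f_1\ge1$ at any data point. So every global maximizer has $|t|>R/2$ and $\operatorname{sign}t=\operatorname{sign}V_m$.

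The diameter satisfies $\Delta\le2R+1$, so $\Delta/5<R/2$. The $t$-coordinate of any point within $\Delta/5$ of a global maximizer thus has the sign of $V_m$. ∎

## References

Ahmadi, A. A. and Zhang, J. (2022). On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195:783–792.

Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., and Miltersen, P. B. (2009). On the complexity of numerical analysis. *SIAM Journal on Computing*, 38(5):1987–2006.

Alon, N., Babai, L., and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583.

Améndola, C., Engström, A., and Haase, C. (2020). Maximum number of modes of Gaussian mixtures. *Information and Inference*, 9(3):587–600.

Bürgisser, P. and Jindal, G. (2024). On the hardness of PosSLP. In *ACM-SIAM Symposium on Discrete Algorithms*.

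Carreira-Perpiñán, M. Á. (2000). Mode-finding for mixtures of Gaussian distributions. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(11):1318–1323.

Carreira-Perpiñán, M. Á. and Williams, C. K. I. (2003). An isotropic Gaussian mixture can have more modes than components. Technical report, University of Edinburgh.

Cheng, Y. (1995). Mean shift, mode seeking, and clustering. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 17(8):790–799.

Edelsbrunner, H., Fasy, B. T., and Rote, G. (2013). Add isotropic Gaussian kernels at own risk: More and more resilient modes in higher dimensions. *Discrete & Computational Geometry*, 49(4):797–822.

Etessami, K. and Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6):2531–2597.

Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Transactions on Information Theory*, 21(1):32–40.

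Garey, M. R., Johnson, D. S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267.

Jerrum, M. and Sinclair, A. (1993). Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing*, 22(5):1087–1116.

Lee, J. C. H., Li, J., Musco, C., Phillips, J. M., and Tai, W. M. (2021). Finding an approximate mode of a kernel density estimate. In *European Symposium on Algorithms*. arXiv:1912.07673.

Luo, X., Musco, C., and Widdershoven, C. (2023). Dimensionality reduction for general KDE mode finding. In *International Conference on Machine Learning*. arXiv:2305.18755.

MacWilliams, F. J. and Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.

Miltzow, T. and Schmiermann, R. F. (2021). On classifying continuous constraint satisfaction problems. In *IEEE Symposium on Foundations of Computer Science*.

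Murty, K. G. and Kabadi, S. N. (1987). Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39:117–129.

Shenmaier, V. (2019). A structural theorem for center-based clustering in high-dimensional Euclidean space. In *Machine Learning, Optimization, and Data Science*.

Silverman, B. W. (1981). Using kernel density estimates to investigate multimodality. *Journal of the Royal Statistical Society, Series B*, 43(1):97–99.
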